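# A Short Proof of the Accuracy and Cost Guarantees for Unsupervised Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Didwania, Nair and Hemachandra proposed an algorithm that labels binary items using priced worker classes of unknown accuracy. Their main theorem says that it meets a prescribed error tolerance, finds the cost-optimal class with high probability, and uses an asymptotically optimal number of queries. We prove this theorem in about a page, from Hoeffding's inequality, the strong law of large numbers and the beta integral. Each of the three conclusions comes out slightly stronger. We also treat the companion theorem for asymmetric confusion matrices, without tensor perturbation bounds.

## I. Introduction

A requester who buys labels on a crowdsourcing platform must decide whom to ask and when to stop asking, usually without any ground truth. The algorithm Sym-IMCW of Didwania, Nair and Hemachandra [1] makes these decisions in turn. An *explore* phase chooses a worker class, and an *exploit* phase queries that class about each item until a sequential test stops. The main theorem of [1], Theorem III.1, makes three claims, and the proof of each imports a separate result.

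Firstly, every label is correct with probability at least $1-\alpha$. For this, the test is recast as a bandit problem with a virtual arm, and [4, Theorem 10] is applied. That theorem rests in turn on a redundancy bound from universal coding [5].

Secondly, the optimal class is chosen with high probability. This uses the error analysis of [3, Lemma 13], followed by estimates for the inverse of the entropy function.

Thirdly, the number of queries is asymptotically optimal. This uses [4, Proposition 13], on sampling rules that track optimal arm proportions.

This paper proves the three claims directly, for the same algorithm. It contributes the following.

**1.** One chain of inequalities bounds the error probability of the test by $\alpha$ times its own average over all worker accuracies. This gives the bound $\alpha/2$, with no bandit model, martingale or coding bound. The strong law then gives the exact asymptotic query count (see Section III-B).

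**2.** The explore phase makes a discrete choice, so no quantitative analysis of its estimator is needed. Continuity and one application of Hoeffding's inequality give an exponentially small failure probability (see Section III-A). A separate, optional calculation makes the constants explicit.

**3.** For asymmetric confusion matrices, we observe that the *empirical* tensor given to the spectral method has, with high probability, an exact orthogonal decomposition. The perturbation analysis of [3], [6] is therefore unnecessary (see Appendix A).

The entire proof of the main theorem is in Appendix B, parts A–C.

**Related Literature**

The worker model is due to Dawid and Skene [2], and the estimators to Zhang et al. [3]. We know of no proof of the theorem other than the one in [1].

Our tools are classical. Averaging a Bernoulli likelihood over a uniform prior to control a sequential test is due to Robbins [7]; see also Lai [8], and [9] for a closely related test. Our accuracy argument is a direct form of Robbins's. Garivier and Kaufmann [4] also use a mixture, but they compare two unknown means and use the finer Krichevsky–Trofimov prior. With one unknown mean the uniform prior suffices, because $t+1\le 2t$. The query count follows from the usual first-passage argument of renewal theory [10].

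Deducing consistency of a moment estimator from continuity is standard; see [11] in the present setting. The dependence on the third-best class in our explicit constant matches that obtained by Bonald and Combes [12] for a similar estimator. The closed-form solution of the model with three binary views goes back to Lazarsfeld [13], [14], and its centred form appears in [11]. The symmetrization of moments, and the behaviour of power iteration on exactly orthogonal tensors, are from [6]. We rederive what we use from these works.

## II. Model and Preliminaries

Write $[n]=\{1,\dots,n\}$, and let $d$ be the binary relative entropy. With $0^0=1$, put
$$f(x):=d(x,1/2)=\log\left(2x^x(1-x)^{1-x}\right),\qquad x\in[0,1].$$
This function is continuous, satisfies $f(x)=f(1-x)$, vanishes at $1/2$, and increases strictly on $[1/2,1]$.

We use Hoeffding's inequality [15] in the following form. An average of $N$ i.i.d. variables with values in an interval of length $L$ is more than $\delta$ from its mean with probability at most $2e^{-2N\delta^2/L^2}$.

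### A. Problem formulation

There are $N$ items with unknown i.i.d. labels $\ell_j\in\{0,1\}$, where $P(\ell_j=i)=w_i$. There are $M\ge3$ worker classes. A prediction from class $k$ costs $p_k>0$. On an item with label $i$, it is correct with an unknown probability $c_k(i)\in(1/2,1)$. Given the labels, all predictions are independent.

The confusion matrix $\mathbf C_k$ has diagonal entries $c_k(0),c_k(1)$, and its columns sum to one. The error tolerance is $\alpha\in(0,1)$.

### B. Optimal worker class

For real $x$, let $\phi_k(x)=p_k/f(x')$, where $x'$ is the point of $[1/2,1]$ nearest to $x$ and $p_k/0=\infty$. The score of class $k$ is
$$s_k=\max_{i\in\{0,1\}}\phi_k(c_k(i)).$$
As in [1], the score is assumed to have a unique minimizer $k^*$. Let $\Delta_{\min}=\min_{k\ne k^*}(s_k-s_{k^*})>0$.

## III. Symmetric Confusion Matrices

Suppose that $c_k(0)=c_k(1)=c_k$, and put $\theta_k=c_k-1/2$. We recall the two phases of Sym-IMCW and state one lemma for each.

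### A. Explore Phase: Estimating Optimal Worker Class

The algorithm buys one prediction $z_{kj}$ from each class $k$ on each item $j$, and computes
$$N_{ab}=\frac12\Big(\frac1N\sum_{j=1}^N\mathbf I(z_{aj}=z_{bj})-\frac12\Big).$$
For each $k$, it picks distinct $a_k,b_k\ne k$ maximizing $|N_{a_kb_k}|$, and sets
$$\hat c_k=\frac12+\operatorname{sign}(N_{ka_1})\sqrt{\frac{N_{ka_k}N_{kb_k}}{N_{a_kb_k}}}.\tag{1}$$
We read an undefined square root as $0$. If the average of the $\hat c_k$ is below $1/2$, each is flipped to $1-\hat c_k$. The chosen class is $\hat k=\arg\min_k\phi_k(\hat c_k)$.

**Lemma III.1.** *There is a $\delta>0$, depending only on the accuracies and prices, such that for every $N$,*
$$P(\hat k\ne k^*)\le M^2e^{-8N\delta^2}.$$

The proof is in Appendix B-A.

### B. Exploit Phase: Fixed Confidence Label Prediction

The routine DirectionTest$(k,j,\alpha)$ buys fresh predictions on item $j$ from class $k$. Let $\bar z_t$ be the average of the first $t$ of them. The routine stops at
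$$\tau_k=\inf\{t\ge1:\ t f(\bar z_t)>\log(2t/\alpha)\}$$
and returns the majority prediction $\hat\ell_j$. It cannot stop at a tie or at $t=1$. When $\alpha$ varies, the sequence of predictions is held fixed. Sym-IMCW runs this routine on every item with $k=\hat k$.

**Lemma III.2.** *Fix the class $k$ and the label $\ell_j$; the matrix $\mathbf C_k$ need not be symmetric. Then DirectionTest errs with probability at most $\alpha/2$. Almost surely, it stops for every $\alpha$, and*
$$\lim_{\alpha\downarrow0}\frac{\tau_k}{\log(1/\alpha)}=\frac1{d(c_k(\ell_j),0.5)}.$$

The proof is in Appendix B-B.

### C. Performance Guarantee

**Theorem III.1.** *Sym-IMCW has the following properties.*

*(i) For every item $j$, $P(\hat\ell_j\ne\ell_j)\le\alpha/2$.*

*(ii) For every $\gamma\in(0,1/2)$ there is an instance-dependent $N_0(\gamma)$ such that, for $N\ge N_0(\gamma)$,*
$$P(\hat k\ne k^*)\le M^2\exp\left(-N^{1-2\gamma}/2\right).$$

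*(iii) For every item $j$, almost surely,*
$$\lim_{\alpha\downarrow0}\frac{\tau_{\hat k}}{\log(1/\alpha)}=\frac1{d(c_{\hat k}(\ell_j),0.5)}.$$

Appendix B-C deduces this from the two lemmas. It contains [1, Theorem III.1] and improves it in three ways.

- The error bound is $\alpha/2$ in place of $\alpha$.
- Lemma III.1 gives a failure probability that is exponentially small in $N$, with no hyperparameter.
- Part (iii) identifies a limit, where [1] bounds a limit superior.

The theorem asserts only that $N_0(\gamma)$ exists. Since the appendix of [1] also offers a formula, we supply one too. Let $\kappa$ be the third largest of the $\theta_k$, and let $\bar\kappa$ be their mean. Call $\epsilon\in(0,\bar\kappa]$ *admissible* if
$$\phi_{k^*}(c_{k^*}-\epsilon)\le\phi_k(c_k+\epsilon)\quad\text{for all }k\ne k^*.$$
By continuity, every sufficiently small $\epsilon$ is admissible.

**Lemma III.3.** *For any admissible $\epsilon$, one may take $\delta=\kappa^2\epsilon/4$ and $N_0(\gamma)=(\kappa^2\epsilon)^{-1/\gamma}$.*

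The proof is in Appendix B-D.

*Remark 1:* The argument in [1] takes $N$ large enough to make $18/(\kappa^3N^\gamma)$ admissible. It therefore leads to the larger threshold $(18/(\kappa^3\epsilon))^{1/\gamma}$. We compare with this expression because the printed constant $K_3$ of [1] needs a correction. Its base has the sign of $y/(2\log(6/y))-c_k$ for some $0<y<\log 2$, and this is negative. The inverse-entropy bound used there concerns the branch $[0,1/2]$, whereas $c_k>1/2$.

## IV. Concluding Remarks

Two features of the problem keep the proof short. The explore phase only has to identify the smallest of finitely many scores, and the exploit phase tests a single coin against a known bias. The exact decomposition in the asymmetric case has a similar origin: three binary views have seven moments, and the model has seven parameters. With more than two labels the moments outnumber the parameters, so that argument does not extend as it stands.

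## Appendix A: Asymmetric Confusion Matrices

The algorithm Asym-IMCW of [1] differs from Sym-IMCW only in its estimator, which is Algorithm 1 of [3]. The main theorem does not depend on this appendix.

### A. Explore Phase of Asym-IMCW

Encode the prediction $z_k$ of class $k$ as a basis vector of $\mathbb R^2$. Split the classes into three nonempty groups, and let $Z_g$ be the average of the $z_k$ in group $g$. Write $\hat{\mathbb E}$ for the average over items, and put $S_{ab}=\hat{\mathbb E}[Z_aZ_b^T]$. For each cyclic order $(a,b,c)$ of the groups, the estimator does the following.

1. It forms $Z_a'=S_{cb}S_{ab}^{-1}Z_a$ and $Z_b'=S_{ca}S_{ba}^{-1}Z_b$. It then computes $M_2=\hat{\mathbb E}[Z_a'\otimes Z_b']$ and $M_3=\hat{\mathbb E}[Z_a'\otimes Z_b'\otimes Z_c]$.
2. It finds $Q$ with $Q^TM_2Q=I$, and sets $T=M_3(Q,Q,Q)$.
3. It iterates $v\mapsto T(I,v,v)/\|T(I,v,v)\|$ from one or more uniformly random unit vectors, keeps the best run, and sets $\lambda=T(v,v,v)$. It repeats this once on $T-\lambda v^{\otimes3}$.
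4. Each pair $(\lambda,v)$ gives a prior weight $\lambda^{-2}$ and a column $\lambda Q^{-T}v$ of the group confusion matrix $\hat D_c$. The larger entry of the column determines its label.

Let $\hat W$ be the diagonal matrix of prior weights, averaged over the three orders. For a group $a$ not containing $k$, the estimate $\hat{\mathbf C}_k$ is
$$\hat{\mathbb E}[z_kZ_a^T]\,(\hat W\hat D_a^T)^{-1},\tag{2}$$
with its columns rescaled to sum to one. The class $\hat k$ minimizes $\max_i\phi_k(\hat c_k(i))$.

### B. Performance Guarantee

We assume $w_0,w_1>0$, as the constants in [1] also require. The number of power iterations is left unspecified in [1]. We either iterate to convergence or use at least $n(N)$ steps, where $n(N)$ is chosen in the proof and does not depend on the unknown parameters.

**Theorem A.1.** *Asym-IMCW satisfies parts (i) and (iii) of Theorem III.1. For every $\gamma_a\in(0,1)$ and all $N$ beyond a threshold depending on $\gamma_a$ and the instance,*
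$$P(\hat k\ne k^*)\le(48+M)\exp(1-N^{\gamma_a}).$$

The proof is in Appendix C. The second hyperparameter $\gamma_b$ of [1] is not needed.

## Appendix B: Proofs for Symmetric Case

### A. Proof of Lemma III.1

Distinct classes $a,b$ agree on an item with probability
$$c_ac_b+(1-c_a)(1-c_b)=\tfrac12+2\theta_a\theta_b.$$
So $N_{ab}$ is an average of i.i.d. variables with values $\pm1/4$ and mean $\theta_a\theta_b>0$. By Hoeffding's inequality and a union bound over the $\binom M2$ pairs, the event
$$|N_{ab}-\theta_a\theta_b|\le\delta\quad\text{for all }a\ne b\tag{3}$$
fails with probability at most $M^2e^{-8N\delta^2}$.

For small $\delta$, (3) makes every $N_{ab}$ positive (note that $N_{aa}=1/4$). All signs in (1) are then positive, and no flip occurs.

For each of the finitely many triples of distinct $k,a,b$, the expression
$$\phi_k\left(\tfrac12+\sqrt{N_{ka}N_{kb}/N_{ab}}\right)$$
equals $s_k$ when the three statistics equal their means, and it is continuous there. Hence, for small enough $\delta$, (3) gives $|\phi_k(\hat c_k)-s_k|<\Delta_{\min}/2$ for all $k$, whichever pairs the algorithm picks. This forces $\hat k=k^*$. ∎

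### B. Proof of Lemma III.2

Record each prediction as $1$ if it is correct and $0$ otherwise. The record is an i.i.d. Bernoulli sequence with mean $q=c_k(\ell_j)>1/2$. Since $f(x)=f(1-x)$, we may take $\bar z_t$ to be the running average of this record.

*Accuracy.* Let $\mathcal B$ be the set of finite records on whose last symbol the test stops with the wrong answer. For a record in $\mathcal B$, write $t$ for its length and $r<t/2$ for its number of ones. A worker class of accuracy $x\in[0,1]$ would have error probability
$$e(x)=\sum_{\mathcal B}x^r(1-x)^{t-r}.$$
Exponentiating the stopping condition gives
$$\frac{2t}{\alpha}<2^t\Big(\frac rt\Big)^r\Big(1-\frac rt\Big)^{t-r}\le\frac{2^t}{\binom tr},$$
where the last step says that a binomial probability is at most one. Using $q(1-q)\le1/4$, $1-q\le1/2$ and $t+1\le2t$, we obtain
$$q^r(1-q)^{t-r}\ \le\ 2^{-t}\ <\ \frac{\alpha}{(t+1)\binom tr}\ =\ \alpha\int_0^1x^r(1-x)^{t-r}\,dx.$$
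Summing these nonnegative terms over $\mathcal B$ gives
$$e(q)\le\alpha\int_0^1e(x)\,dx.$$
By symmetry, $e(1-x)$ is the probability of stopping with the right answer at accuracy $x$. Thus $e(x)+e(1-x)\le1$, and the integral is at most $1/2$.

*Query count.* Put $G_t=tf(\bar z_t)-\log(2t)$, so that $\tau=\tau_k$ is the first $t$ with $G_t>\log(1/\alpha)$. By the strong law, $G_t/t\to f(q)>0$ almost surely. On this event $\tau$ is finite for every $\alpha$. Also $\tau\to\infty$ as $\alpha\downarrow0$, because $G_t\le t\log2$. Now divide
$$G_{\tau-1}\le\log(1/\alpha)<G_\tau$$
by $\tau$. Both outer terms tend to $f(q)$, so $\tau/\log(1/\alpha)\to1/f(q)$. ∎

### C. Proof of Theorem III.1

The class $\hat k$ does not depend on $\alpha$, and the exploit phase uses fresh predictions. Parts (i) and (iii) therefore follow from Lemma III.2 by conditioning on $(\hat k,\ell_j)$.

For (ii), take $\delta$ from Lemma III.1 and set $N_0(\gamma)=(4\delta)^{-1/\gamma}$. The condition $N\ge N_0(\gamma)$ is exactly $8N\delta^2\ge N^{1-2\gamma}/2$. ∎

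### D. Proof of Lemma III.3

Put $u=\epsilon/4<1/8$ and $\delta=\kappa^2u$. It suffices to show that (3) forces $\hat k=k^*$.

Fix $k$ and write $(a,b)=(a_k,b_k)$. At least two of the three most accurate classes differ from $k$. Maximality of $|N_{ab}|$ thus gives $\theta_a\theta_b\ge\kappa^2-2\delta\ge\kappa^2/2$. Each factor is below $1/2$, so $\theta_a,\theta_b\ge\kappa^2$. The case $k=1$ gives $\theta_{a_1}\ge\kappa^2$ as well.

By (3), the numbers $A=N_{ka}/\theta_a$ and $B=N_{kb}/\theta_b$ are within $u$ of $\theta_k$. Likewise $R=N_{ab}/(\theta_a\theta_b)$ is within $2u$ of $1$. So is $R^{-1/2}$, since $x^{-1/2}$ is 1-Lipschitz on $[3/4,5/4]$. The radicand in (1) is $AB/R$.

- If $\theta_k>u$, then $A$, $B$ and $N_{ka_1}$ are positive. Moreover $\sqrt{AB}$ is below $1$ and within $u$ of $\theta_k$. Hence $|\hat c_k-c_k|\le 2u+u<\epsilon$.
- If $\theta_k\le u$, then $|A|,|B|\le2u$. Hence $|\hat c_k-c_k|\le2u(1+2u)+u<\epsilon$, whatever the sign.

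Since $\epsilon\le\bar\kappa$, no flip occurs. For $k\ne k^*$, admissibility gives
$$\phi_{k^*}(\hat c_{k^*})<\phi_{k^*}(c_{k^*}-\epsilon)\le\phi_k(c_k+\epsilon)\le\phi_k(\hat c_k).$$
The first inequality is strict because the third term is finite, which places $c_{k^*}-\epsilon$ in $(1/2,1)$. ∎

## Appendix C: Proofs for Asymmetric Case

We prove Theorem A.1. Parts (i) and (iii) follow from Lemma III.2 by conditioning, as before. For the remaining claim, let $\nu$ be the law of the $M$ explore predictions on one item, and let $\hat\nu$ be their empirical law.

*The empirical moments fit the model exactly.* Write $Z_g=(1-X_g,X_g)^T$. Under $\hat\nu$, let $m_g$, $\sigma_{ab}$ and $\sigma_{123}$ be the means, covariances and mixed third central moment of $X_1,X_2,X_3$. Suppose that the three covariances are positive, and set
$$u_c=\sqrt{\sigma_{ac}\sigma_{bc}/\sigma_{ab}},\qquad \rho=\sigma_{123}/(u_1u_2u_3).$$
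Let $y_0<0<y_1$ be the roots of $y^2=\rho y+1$. Let $Y$ be the mean-zero variable taking these two values, and let $\tilde w_0,\tilde w_1$ be their probabilities.

The quadratic equation gives $\mathbb EY^2=1$ and $\mathbb EY^3=\rho$. So the variables $m_g+u_gY$ have the same seven moments $m_g,\sigma_{ab},\sigma_{123}$ as the $X_g$. By multilinearity,
$$S_{ab}=D_a\tilde WD_b^T,\qquad \hat{\mathbb E}[Z_a\otimes Z_b\otimes Z_c]=\sum_i\tilde w_i\,\mu_{ai}\otimes\mu_{bi}\otimes\mu_{ci}.\tag{4}$$
Here $\tilde W=\operatorname{diag}(\tilde w_0,\tilde w_1)$, and $D_g$ has columns $\mu_{gi}=(1-m_g-u_gy_i,\ m_g+u_gy_i)^T$. Its determinant is $u_g(y_1-y_0)>0$.

*The estimator returns this fit.* By (4), $Z_a'=D_cD_a^{-1}Z_a$ and $Z_b'=D_cD_b^{-1}Z_b$. Therefore
$$M_2=\sum_i\tilde w_i\mu_{ci}^{\otimes2},\qquad M_3=\sum_i\tilde w_i\mu_{ci}^{\otimes3}.$$
In particular $M_2$ is positive definite. The vectors $v_i=\sqrt{\tilde w_i}\,Q^T\mu_{ci}$ satisfy $\sum_iv_iv_i^T=I$, so they are orthonormal. Moreover $T=\sum_i\lambda_iv_i^{\otimes3}$, with $\lambda_i=\tilde w_i^{-1/2}$.

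A power step makes both coordinates $v\cdot v_i$ nonnegative and squares the ratio $\lambda_1(v\cdot v_1)/(\lambda_0(v\cdot v_0))$. Almost surely this ratio does not start at $\pm1$, so every run converges to $v_0$ or $v_1$. Subtracting that component leaves the other, which one step recovers. The output is thus exactly the pairs $(\tilde w_i,\mu_{ci})$, in some order.

*Finitely many iterations suffice.* Fix a data set with positive covariances, and let the number of steps tend to infinity. The first extracted pair approaches an exact one, so the remaining tensor is $\lambda_iv_i^{\otimes3}+o(1)$ for the other index $i$. For any fixed $\eta>0$, its power step sends every unit $v$ with $|v\cdot v_i|\ge\eta$ to $v_i+o(1)$, uniformly. Hence the output converges almost surely to the exact output, up to order.

For each $N$ there are only finitely many data sets. So there is an $n(N)$ such that, on every data set with positive covariances, $n(N)$ or more steps bring all outputs within $1/N$ of the exact ones with probability at least $1-e^{-N}$.

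*Continuity.* Under $\nu$, the conditional mean of $X_g$ is a strictly increasing affine function of the standardized true label $Y$. Like any standardized two-valued variable, this $Y$ satisfies $Y^2=(\mathbb EY^3)Y+1$. By conditional independence, $\sigma_{ab}$ is the product of two of the slopes, and $\sigma_{123}$ is the product of all three times $\mathbb EY^3$.

So at $\hat\nu=\nu$ the covariances are positive, and the fit above returns the true prior and the true group-averaged confusion matrices. Their diagonal entries exceed $1/2$, so the columns are labelled correctly. Also (2) equals $\mathbf C_k$, since $\mathbb E[z_kZ_a^T]=\mathbf C_k\tilde WD_a^T$.

The fit, formula (2) and the scores are all continuous at this point. Hence there is a $\delta>0$ such that $\hat k=k^*$ whenever $\|\hat\nu-\nu\|_\infty\le\delta$ and the computed outputs are within $\delta$ of the exact ones. Applying Hoeffding's inequality to the $2^M$ coordinates of $\hat\nu$ gives, for $N\ge1/\delta$,
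$$P(\hat k\ne k^*)\le2^{M+1}e^{-2N\delta^2}+e^{-N}.$$
Since $\gamma_a<1$, this is at most $(48+M)\exp(1-N^{\gamma_a})$ for all large $N$. ∎
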